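\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qset}{\mathcal{Q}}
\newcommand{\Bset}{\mathcal{B}}

\title{A Converse to Myopic Lower Bounds for Controlled Sensing POMDPs
with Lehmann Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which policies can be optimal in a controlled sensing partially
observed Markov decision process (POMDP) whose sensors are totally positive of
order 2 (TP2) and ordered by Lehmann precision. Fix any positive nonsingular TP2
transition matrix, any discount factor in $(0,1)$ and any rewards. Allow at most
two auxiliary actions, which have rewards of large magnitude, preserve
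supermodularity, and are used only near the boundary of the belief space. With
three or more states, \emph{every} assignment of the given actions to disjoint
compact sets of interior beliefs is uniquely optimal for some such sensors. In
particular, the myopic lower bound asserted in \cite{Kri18} fails even for
supermodular rewards. With two states, an assignment is attainable exactly when
each assigned action has a larger immediate reward than all higher given actions.
Two further examples, both with two states, show that policies with $n$ decision
intervals can lose order $n^{-2}$, which is sharp, and that the myopic policy can
be the only finite horizon policy that lower bounds the optimal one.
\end{abstract}

\section{Introduction}

This paper constructs controlled sensing POMDPs with prescribed optimal policies.
In controlled sensing, the action selects the sensor that observes a Markov chain,
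and has no effect on the chain itself. If the sensors are ordered by Blackwell
dominance, the optimal policy is at least the myopic policy \cite{WH80,Rie91}.
Building on \cite{Lov87,Rie91}, Krishnamurthy \cite{Kri18} proposed to replace
Blackwell dominance by the weaker order of Lehmann \cite{Leh88} when all the
matrices are TP2. The bound is stated for any number of states in \cite{Kri18},
and for two states in the later paper \cite{Kri19}.

One would like to deduce more from these assumptions, such as a tighter lower
bound, an upper bound, or a threshold structure. Supermodular rewards seem the
most promising setting, because Lehmann precision then does rank sensors in
problems with a single decision \cite{Leh88,QS09}. Our main result,
Theorem~\ref{thm:main}, shows what the assumptions permit. We fix a positive
nonsingular TP2 transition matrix, the discount factor and the rewards. We then
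design the sensors and at most two auxiliary actions. With three or more states,
any policy can be made optimal outside a set of arbitrarily small measure. With two
states, the inequality behind the myopic bound is the only restriction.

The result is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio
\cite{BM86} for optimal growth. There the whole return function is designed and the
discount factor is small. For POMDPs, the closest example we know is that of Ross
\cite{Ros71}, in which a model with two states and three actions has four decision
regions. In the positive direction, monotone policies are known for various
two-state models \cite{Alb79}, especially those with two actions
\cite{Kee85,LWZ21,Li26}. Our construction gives arbitrarily many regions with three
actions, and regions of arbitrary shape in higher dimensions. We know of no earlier
converse of this kind for myopic bounds.

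We also prove two smaller results for two states. Theorem~\ref{thm:rate} shows that
Blackwell dominance, TP2 and supermodularity together do not improve the rate at
which policies with $n$ decision intervals approach optimality.
Theorem~\ref{thm:look} shows that a longer lookahead need not give a lower bound
at all.

\section{The Controlled Sensing POMDP}\label{sec:model}

A Markov chain on $\{1,\dots,X\}$, $X\ge2$, has transition matrix $P$. Each action
$u$ has a reward vector $r_u\in\R^X$ and a stochastic observation matrix $B(u)$,
whose rows are indexed by states. The observation alphabet is finite except in
Theorem~\ref{thm:look}. The discount factor is $\rho\in(0,1)$. Let $\Pi(X)$ be the
simplex of beliefs and $e_1,\dots,e_X$ its vertices. A prime denotes transpose,
$\circ$ is the entrywise product, and increasing means nondecreasing.

At belief $\pi$, action $u$ earns $r_u'\pi$. The chain then moves, sensor $u$
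reports $y$, and the new belief is proportional to $B_{\cdot y}(u)\circ P'\pi$.
We extend every function $f$ on $\Pi(X)$ to $\R_+^X$ by $f(t\pi)=tf(\pi)$. Its
expected value at the new belief is then
\[
 E_uf(\pi)=\sum_y f\big(B_{\cdot y}(u)\circ P'\pi\big).
\]
Let $J_\mu$ be the expected discounted reward of a stationary policy $\mu$. The
value function $V=\sup_\mu J_\mu$ is convex and is the unique bounded solution of
\begin{equation}\label{eq:bellman}
 V(\pi)=\max_u Q(\pi,u),\qquad Q(\pi,u)=r_u'\pi+\rho E_uV(\pi).
\end{equation}
The operator in \eqref{eq:bellman} is a $\rho$-contraction in the supremum norm on
$\Pi(X)$. Iterating it from $V_0=0$ gives the horizon $k$ functions $V_k$ and $Q_k$.
Let $\mu^*(\pi)$ and $\mu_k(\pi)$ be the largest maximizers of $Q(\pi,\cdot)$ and
$Q_k(\pi,\cdot)$. Thus $\mu_1$ is the myopic policy. The value of upgrading from
sensor $u$ to sensor $u+1$ is
\begin{equation}\label{eq:Delta}
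 \Delta_u(\pi)=\rho(E_{u+1}-E_u)V(\pi)
 =Q(\pi,u+1)-Q(\pi,u)-(r_{u+1}-r_u)'\pi .
\end{equation}

\emph{Remark. The classical bound}: Write $\bar B\ge_B B$ (Blackwell dominance) if
$B=\bar BL$ for a stochastic matrix $L$. The extension of $V$ is convex and
homogeneous, hence subadditive. Therefore \cite{WH80,Rie91}
\begin{equation}\label{eq:classical}
 B(u+1)\ge_B B(u)\quad\Longrightarrow\quad \Delta_u\ge0 .
\end{equation}
If this holds for all $u$, then $\mu^*\ge\mu_1$.

\section{Main Converse Result}

A matrix is TP2 if all its $2\times2$ minors are nonnegative. We use Lehmann's
order in its pairwise form; see \cite{Jew07}.

\begin{definition}[Lehmann precision]
For TP2 observation matrices, $\bar B\ge_L B$ means that, for every two states, the
corresponding two rows of $\bar B$ Blackwell dominate those of $B$.
\end{definition}

We work with the following conditions.
\begin{description}
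\item[(C1)] [TP2 transition] $P$ is TP2, nonsingular, and has positive entries.
\item[(C2)] [TP2 observation] Each $B(u)$ is TP2 and has positive entries.
\item[(C3)] [Lehmann precision] $B(u+1)\ge_L B(u)$ for all consecutive actions.
\item[(C4)] [Supermodular reward] Each $r_{u+1}-r_u$ is an increasing vector.
\end{description}

\begin{definition}[Completions and prescriptions]
Let $P$, $\rho$ and $r_1,\dots,r_U$ be given, with $U\ge2$.

A \emph{completion} consists of auxiliary actions $U+1,U+2,\dots$, their rewards,
and sensors for all actions, such that C2 and C3 hold and $r_{u+1}-r_u$ is
increasing for $u\ge U$. It is \emph{$\epsilon$-dormant} if every auxiliary action
$v$ satisfies $r_v'\pi<r_U'\pi$ and $Q(\pi,v)<Q(\pi,U)$ whenever
$\pi(X-1)\ge\epsilon$.

A \emph{prescription} is a family $K_1,\dots,K_U$ of disjoint compact sets of
beliefs with positive entries. A completion \emph{realizes} it if, on each $K_u$,
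action $u$ is the unique optimal action and no auxiliary action maximizes the
immediate reward.
\end{definition}

If the given rewards satisfy C4, so does every completion. If the given reward
vectors are increasing, so are the auxiliary ones.

\begin{theorem}[Attainable optimal policies]\label{thm:main}
Let $P$ satisfy C1, let $\rho\in(0,1)$, and let $r_1,\dots,r_U$ be arbitrary.
\begin{enumerate}
\item Three or more states: If $X\ge3$, every prescription is realized by a
completion with at most two auxiliary actions.
\item Two states: If $X=2$, a prescription is realized by some completion if and
only if
\begin{equation}\label{eq:above}
 r_u'\pi>r_v'\pi\qquad\text{for all }\pi\in K_u,\ u<v\le U .
\end{equation}
In that case one auxiliary action suffices.
\item Blackwell dominance with sensor fees: Let $X\ge2$ and
$r_u-r_{u+1}=\alpha_u\one$ with $\alpha_u>0$ for $u<U$. Then every prescription is
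realized by a completion with one auxiliary action in which $B(u+1)\ge_B B(u)$ for
all $u$.
\end{enumerate}
\end{theorem}

Statements 1 and 2 follow from a result on the functions $\Delta_u$, which holds
uniformly on the whole simplex.

\begin{theorem}[Attainable values of information]\label{thm:value}
Let $P,\rho,r_1,\dots,r_U$ be as in Theorem~\ref{thm:main}. Let $g_1,\dots,g_{U-1}$
be continuous on $\Pi(X)$, and nonnegative if $X=2$. For every $\epsilon>0$ there
is an $\epsilon$-dormant completion such that
\begin{equation}\label{eq:approx}
 |\Delta_u(\pi)-g_u(\pi)|<\epsilon\qquad\text{for all }\pi\in\Pi(X),\ u<U .
\end{equation}
It has at most two auxiliary actions, and only one if $X=2$.
\end{theorem}

All proofs are in Section~\ref{sec:proof}.

\subsection*{Discussion}

Lebesgue measure is inner regular. So Statement 1 lets $\mu^*$ agree with any Borel
policy $\Pi(X)\to\{1,\dots,U\}$ outside a set of arbitrarily small measure.
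Condition \eqref{eq:above} says exactly that the prescription is at least the myopic
policy when $U=2$, and more generally when $r_u'\pi$ is concave in $u$.

\medskip\noindent
1. \textbf{Assumptions}: Statement 1 of \cite[Theorem 3.2]{Kri18} asserts that
$\Delta_u\ge0$ and $\mu^*\ge\mu_1$. Its hypotheses are that $P$ and $B(u)$ are TP2,
a single crossing condition A6, and a boundary condition A7. By
Lemma~\ref{lem:A6}, our completions satisfy all of these. So that statement is false
for every $X\ge3$, and adding C4 does not repair it. Its proof represents $V_k$ by
wedge functions on one line segment through $e_X$. It then applies this
representation to all the updated beliefs, which generally lie on different
segments.

\medskip\noindent
2. \textbf{Blackwell dominance and Lehmann precision}: By Blackwell's theorem
\cite{Bla53}, a sensor that does not Blackwell dominate another is worse in some
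decision problem. For example, take
\[
 B=\begin{bmatrix}0.8&0.2\\0.4&0.6\\0.4&0.6\end{bmatrix},\qquad
 \bar B=\begin{bmatrix}0.8&0.2\\0.4&0.6\\0.1&0.9\end{bmatrix},
\]
so that $\bar B\ge_L B$. Under the uniform prior, the option to accept the payoff
$[1,-2,1]'$ after one observation is worth $0.4/3$ with $B$ and $0.1/3$ with
$\bar B$. This payoff violates C4. Our construction creates such payoffs in the
value function while keeping C4, and controls their effect at every belief.
Statement 3 shows that Blackwell dominance also permits decision regions of any
shape, already with three actions. For $X\ge3$ we do not classify Blackwell ordered
models with general rewards.

\medskip\noindent
3. \textbf{The auxiliary actions}: These can be viewed as high stakes decisions that
follow a rare alarm. Their rewards are not bounded as $\epsilon\to0$. Some freedom
of this kind is needed in Theorem~\ref{thm:value}, since
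$|\Delta_u|\le2\rho\max_v\|r_v\|_\infty/(1-\rho)$. Our results therefore leave room
for bounds that use the numerical values of all the rewards or of the sensors.

\medskip\noindent
4. \textbf{How many thresholds are needed when rewards are bounded?} For $X=2$, call
a stationary policy an \emph{$n$-interval policy} if $\Pi(2)$ can be partitioned
into at most $n$ intervals on which it is constant.

\begin{theorem}\label{thm:rate}
Let $X=2$ and consider rewards in $[-1,1]$.
\begin{enumerate}
\item (Lower bound) Let $P$ satisfy C1 and let $\rho\in(0,1)$. There is
$c_0=c_0(P,\rho)>0$ with the following property. For every $n$, some model with three
actions, Blackwell ordered TP2 sensors and rewards satisfying C4 has
$\|V-J_\mu\|_\infty\ge c_0n^{-2}$ for all $n$-interval policies $\mu$.
\item (Upper bound) Every model has an $n$-interval policy with
$\|V-J_\mu\|_\infty\le2(1-\rho)^{-2}n^{-2}$.
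\end{enumerate}
\end{theorem}

Statement 2 is the standard rate for approximating a convex function by tangents;
see \cite{Rot92}. We include it to show that the exponent in Statement 1 is sharp.

\medskip\noindent
5. \textbf{Does a longer lookahead tighten the bound?} Blackwell dominance gives
$\mu_1\le\mu_k$ and $\mu_1\le\mu^*$. This suggests that $\mu_k$ might be a better
lower bound for $\mu^*$. In fact the set of horizons $k\ge2$ for which it is a lower
bound is arbitrary, and can be empty.

\begin{theorem}\label{thm:look}
Let $\rho\in(0,1)$ and $S\subseteq\{2,3,\dots\}$. There is a model with an
independent and identically distributed two-valued state, two Blackwell ordered TP2
sensors on a countable alphabet, and rewards satisfying C4, such that
$\mu_k\le\mu^*$ on $\Pi(2)$ if and only if $k\in S\cup\{1\}$.
\end{theorem}

\section{Proof of Main Result Theorem \ref{thm:main}}\label{sec:proof}

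We first describe the idea. Our sensors are nearly uninformative, apart from rare
observations whose probabilities are of order $\eta$. The top action makes a bet of
size $\eta^{-2}$ on state $X$. Rare observations that trigger this bet put wedge
functions of size $\eta^{-1}$ into $V$. Other rare observations move the belief
close to the kinks of these wedges. Refining such an observation adds to $\Delta_u$
a nonnegative term of order one that varies in a single direction. Although TP2
forces the observations to form a chain, enough directions remain to approximate any
continuous function. A second auxiliary action creates a payoff like the one in
Discussion item 2, and this supplies negative terms.

\subsection{Notation and Definitions}

The \emph{ratios} of a positive vector $b$ are the numbers $b(i+1)/b(i)$. A positive
matrix is TP2 if and only if each ratio increases from one column to the next.
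Adding two columns of an observation matrix gives a Blackwell dominated matrix.
Dividing a column into proportional parts changes neither $E_u$ nor any of our
orders. So sensors can always be put on a common alphabet.

Assume C1 and put $p=Pe_X$. Then $0<p_1<\dots<p_X<1$. Indeed, if $p_{i+1}\le p_i$,
then TP2 gives $P_{i+1,j}\le P_{ij}$ for all $j$, so two rows of $P$ coincide. For a
belief $\pi$, write
\[
 q=P'\pi,\qquad q_X=p'\pi,\qquad z=(q_1,\dots,q_{X-1})'/q_X .
\]
The set $\Qset=P'\Pi(X)$ is compact and consists of positive vectors. Since $P$ is
nonsingular, $\pi\mapsto z$ is a homeomorphism onto its image. Define
\begin{gather*}
 \gamma=p_X-p_{X-1},\qquad a=\frac\gamma2\min_{i,j}P_{ij},\qquad
 A=\frac1{\min_{i,j}P_{ij}},\\
 \omega_j=\frac a4\Big(\frac a{8A}\Big)^j,\qquad \theta_j=p_X-\omega_j,\qquad
 \delta_j=p-\theta_j\one\qquad(j\ge0).
\end{gather*}
Then $\gamma/2\le\theta_j-p_i<1$ for $i<X$. Hence every $b\in(0,1]^{X-1}$ with
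$b(X-1)=1$ satisfies
\begin{equation}\label{eq:range}
 a\le\sum_{i<X}(\theta_j-p_i)\,b(i)\,z_i\le A .
\end{equation}
Taking $b=\one$ gives $\delta_j'q\le q_X(\omega_j-a)<0$ on $\Qset$.

Put $b_0(i)=(\theta_0-p_{X-1})/(\theta_0-p_i)$ for $i<X$. Its ratios lie in
$(1,2/\gamma)$. A \emph{chain} is a sequence $b_0,b_1,\dots,b_J$ of positive vectors
in $\R^{X-1}$ with last entry 1, starting at this $b_0$, whose ratios increase
strictly with $j$ and stay below $2/\gamma$. The \emph{directions} of the chain are
\[
 w_j(i)=(\theta_j-p_i)\,b_j(i),\qquad i<X .
\]
Thus $w_j'z\in[a,A]$ and $w_0=(\theta_0-p_{X-1})\one$.

\subsection{Three key results}

The first result shows that C2 and C3 imply conditions A6 and A7 of \cite{Kri18}.

\begin{lemma}\label{lem:A6}
Let $\bar B\ge_LB$ be positive TP2 matrices with $Y$ columns. For all $j,l$, the
sequence $h_i=\sum_{y\le j}B_{iy}-\sum_{y\le l}\bar B_{iy}$ changes sign at most
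once, and only from negative to positive. Also
$B_{i1}\bar B_{X1}\le\bar B_{i1}B_{X1}$ and $B_{iY}\bar B_{XY}\ge\bar B_{iY}B_{XY}$
for all $i$.
\end{lemma}

\begin{proof}
This is the Neyman--Pearson argument. Fix $i<k$. There is a function $\phi$ with
values in $[0,1]$ such that $\sum_{y\le j}B_{xy}=\sum_y\phi(y)\bar B_{xy}$ for
$x=i,k$. Put $t=\bar B_{kl}/\bar B_{il}>0$. By TP2,
\[
 \big(\phi(y)-1_{\{y\le l\}}\big)\big(\bar B_{ky}-t\bar B_{iy}\big)\ge0
 \qquad\text{for all }y .
\]
Summing over $y$ gives $h_k\ge th_i$, which proves the first claim.

On rows $i$ and $X$, each column of $B$ is a nonnegative combination of columns of
$\bar B$. So $\bar B_{X1}/\bar B_{i1}\le B_{Xy}/B_{iy}\le\bar B_{XY}/\bar B_{iY}$
for all $y$, which proves the second claim.
\end{proof}

The second result adapts a standard argument on ridge functions \cite{LP93} to
directions that come from a chain.

\begin{lemma}[A chain has enough directions]\label{lem:ridge}
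For every $n$ there is a chain such that each polynomial in $z$ of degree at most $n$
equals $\sum_{j=0}^JG_j(w_j'z)$ for some univariate polynomials $G_j$.
\end{lemma}

\begin{proof}
Suppose $b_0,\dots,b_j$ have been chosen. Consider the span of the functions
$G(w_k'z)$ with $k\le j$ and $\deg G\le n$. If it is a proper subspace of the
polynomials of degree at most $n$, some nonzero linear functional $\Lambda$ vanishes
on it. The map $w\mapsto\Lambda\big((1+w'z)^n\big)$ is a nonzero polynomial, since
its coefficients are positive multiples of the values of $\Lambda$ on the monomials.

The positive vectors $b$ whose ratios lie strictly between those of $b_j$ and
$2/\gamma$ form a nonempty open cone. So do the corresponding vectors
$w=((\theta_{j+1}-p_i)b(i))_{i<X}$. Choose one at which the polynomial is nonzero,
and rescale $b$ to have last entry 1. Taking this as $b_{j+1}$ enlarges the span.
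The process ends because the dimension is finite.
\end{proof}

The third result is the construction itself.

\begin{theorem}[Construction of the sensors]\label{thm:build}
Assume C1 and fix a chain. For $u<U$ and $0\le j\le J$, let $G_{uj}\ge0$ be
continuous on $[a,A]$. Let $C_u\ge0$, with all $C_u=0$ if $X=2$. Put
\begin{equation}\label{eq:form}
 g_u(\pi)=q_X\Big[\sum_{j=0}^JG_{uj}(w_j'z)-C_u\Big].
\end{equation}
For every $\epsilon>0$, some $\epsilon$-dormant completion with at most two
auxiliary actions satisfies \eqref{eq:approx}. If all $C_u=0$, one auxiliary action
suffices and the sensors are Blackwell ordered.
\end{theorem}

\begin{proof}
Call the case in which all $C_u=0$ the \emph{Blackwell case}. Steps 1--3 build a
finite list $\Bset_u$ of positive columns for each $u\le U+2$. Columns with weight
zero are omitted. The small parameter $\eta$ is chosen last, and nothing in
Steps 1--3 depends on it.

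\medskip\noindent\textbf{Step 1. Columns that produce $G_{uj}$.}
Put
\[
 \Phi(x)=\sum_{k=0}^J(\delta_k'x)^+,\qquad
 v_j(\ell)=\begin{bmatrix}b_j\\ \ell/\omega_j\end{bmatrix},\quad \ell\in[a/2,2A].
\]
For $q\in\Qset$,
\[
 \delta_k'\big(v_j(\ell)\circ q\big)
 =q_X\Big[\frac{\omega_k}{\omega_j}\,\ell-\sum_{i<X}(\theta_k-p_i)b_j(i)z_i\Big].
\]
If $k>j$, the first term in the bracket is at most $a/4$, so the bracket is negative
by \eqref{eq:range}. If $k<j$, that term is at least $4A$, so the bracket is
positive. Therefore
\begin{equation}\label{eq:onekink}
 \Phi\big(v_j(\ell)\circ q\big)
 =q_X(\ell-w_j'z)^++\text{an affine function of }\ell .
\end{equation}

Take a grid $\ell_0<\dots<\ell_{N+1}$ with spacing $h\le a/2$, where $\ell_1=a$ and
$\ell_N=A$. For every $u<U$, $j\le J$ and $1\le k\le N$, form the pair of columns
\[
 \frac{G_{uj}(\ell_k)}h\,v_j(\ell_{k-1}),\qquad
 \frac{G_{uj}(\ell_k)}h\,v_j(\ell_{k+1}).
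\]
Put both columns in each of $\Bset_{u+1},\dots,\Bset_{U+2}$. Put their sum, which is
a multiple of $v_j(\ell_k)$, in each of $\Bset_1,\dots,\Bset_u$. Separating such a
pair is an elementary mean preserving spread \cite{RS70}. By \eqref{eq:onekink}, it
raises $\sum_b\Phi(b\circ q)$ by
\[
 q_X\,G_{uj}(\ell_k)\big(1-|w_j'z-\ell_k|/h\big)^+ .
\]
Summing over $k$ gives $q_X\hat G_{uj}(w_j'z)$, where $\hat G_{uj}$ is the piecewise
linear interpolant of $G_{uj}$ on the grid. Choose $h$ so small that
$\sum_j\|\hat G_{uj}-G_{uj}\|_\infty<\epsilon/2$ for every $u$.

\medskip\noindent\textbf{Step 2. A column that produces $-C_u$.}
In the Blackwell case put $d=0$ and $M=2/\epsilon$, and add no column. Otherwise
$X\ge3$, and we put
\[
 d=e_1+e_X-M\sum_{1<i<X}e_i .
\]
Choose $M\ge2/\epsilon$ so large that $d'(b\circ q)<0$ on $\Qset$, both for $b=\one$
and for all columns $b$ of Step 1.

Let $t_u=\sum_{k=u}^{U-1}C_k$, so that $t_u=0$ for $u\ge U$. Add to $\Bset_u$ the
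column
\[
 o_u=\big[o(1),\dots,o(X-1),\,1+t_u\big]',\qquad o(1)>\dots>o(X-1)>1+t_1 .
\]
Here $o(1)$ is so large that $d'(o_u\circ q)>0$ on $\Qset$ for all $u$. The vector
$o_u$ is decreasing, and only the last entry of $\delta_j$ is positive. Hence
$\delta_j'(o_u\circ q)\le(1+t_u)\delta_j'q<0$, and $\Phi(o_u\circ q)=0$. Also
\[
 d'(o_{u+1}\circ q)-d'(o_u\circ q)=-C_uq_X,\qquad u<U .
\]

\medskip\noindent\textbf{Step 3. Columns that trigger the bet.}
Let $\beta\in\R^{X-1}$ be positive with all ratios equal to $2/\gamma$. For
$0<\theta\le p_X$ put
\[
 s(\theta)=\begin{bmatrix}\theta\beta\\1-\theta\end{bmatrix},\qquad
 D=\Big[-\frac1{\beta(1)},\dots,-\frac1{\beta(X-1)},\,1\Big]' .
\]
Then $D$ is increasing, and
\begin{equation}\label{eq:bet}
 D'\big(s(\theta)\circ q\big)=q_X-\theta=(p-\theta\one)'\pi .
\end{equation}
Scale $\beta$ down until the following hold:
\begin{enumerate}
\item[(i)] the last ratio of every $s(\theta)$ is at least $2A/\omega_J$;
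\item[(ii)] $D'(b\circ q)<0$ on $\Qset$, for $b=\one$ and all columns $b$ of
Steps 1 and 2;
\item[(iii)] $D(i)\le-M$ for all $i<X$.
\end{enumerate}
By (iii), $D\le d$ entrywise unless $d=0$. In either case
\begin{equation}\label{eq:nested}
 D'\pi>0\quad\Longrightarrow\quad d'\pi\ge0 .
\end{equation}
Add $s(\theta_0),\dots,s(\theta_J)$ to every list.

Since $p$ is strictly increasing, we can choose $\kappa\ge0$ such that $d+\kappa p$
is increasing. Then choose $\bar\kappa\ge0$ such that
\[
 \nu=\kappa(p-p_X\one)+\bar\kappa\big(p-\tfrac12p_1\one\big)
\]
has nonnegative entries. In the Blackwell case take $\kappa=\bar\kappa=0$. Add the
two columns $\kappa s(p_X)$ and $\bar\kappa s(p_1/2)$ to $\Bset_{U+1}$ and
$\Bset_{U+2}$. Add their sum, which is a multiple of some $s(\theta)$, to
$\Bset_1,\dots,\Bset_U$. From (ii) and \eqref{eq:bet},
\begin{equation}\label{eq:betvalue}
 \sum_{b\in\Bset_u}\big(D'(b\circ q)\big)^+
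 =\Phi(\pi)+\nu'\pi+1_{\{u>U\}}\,\kappa(p_X\one-p)'\pi .
\end{equation}

Define
\[
 W(x)=\Phi(x)+(d'x)^+,\qquad \Gamma_u(\pi)=\sum_{b\in\Bset_u}W(b\circ q).
\]
The columns of Step 3 are the same for all $u\le U$. So Steps 1 and 2 give
\begin{equation}\label{eq:Gamma}
 \Gamma_{u+1}(\pi)-\Gamma_u(\pi)
 =q_X\Big[\sum_j\hat G_{uj}(w_j'z)-C_u\Big],\qquad u<U .
\end{equation}
This is within $\epsilon/2$ of $g_u(\pi)$.

\medskip\noindent\textbf{Step 4. The completion.}
For small $\eta>0$, let $B(u)$ have the columns $(\eta/\rho)b$, $b\in\Bset_u$,
together with the positive column
\[
 n_u=\one-\frac\eta\rho\sum_{b\in\Bset_u}b .
\]
Define the auxiliary rewards by
\begin{equation}\label{eq:aux}
 r_{U+1}=r_U+\eta^{-1}\big(d+\kappa(p-p_X\one)\big),\qquad
 r_{U+2}=r_{U+1}+\eta^{-2}D .
\end{equation}
Both increments are increasing vectors.

To check C2, order the columns as follows: $o_u$, then $n_u$, then the
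$v_j(\ell)$ by increasing $j$ and then increasing $\ell$, and finally the
$s(\theta)$ by decreasing $\theta$. All ratios of $o_u$ are below 1, those of $n_u$
tend to 1 as $\eta\to0$, and those of the remaining columns exceed 1. Among the
remaining columns, the first $X-2$ ratios increase by the definition of a chain and
of $\beta$. The last ratio of $v_j(\ell)$ lies in $[a/(2\omega_j),2A/\omega_j]$.
These intervals are disjoint and move to the right as $j$ increases. Together with
(i), this shows that $B(u)$ is TP2 for small $\eta$.

To check C3, merge in $B(u+1)$ the pairs that are merged in $B(u)$. In the Blackwell
case, or if $u\ge U$, this gives $B(u)$. Otherwise the result differs from $B(u)$
only in row $X$ of the first two columns. So it remains to compare these two columns
on rows $i$ and $X$, where $i<X$. They have the form
\[
 (x_1,y_1),\ (x_2,y_2)\ \text{ in }B(u+1),\qquad
 (x_1,y_1+t),\ (x_2,y_2-t)\ \text{ in }B(u),
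\]
with $t=\eta C_u/\rho\ge0$. By the ordering of the ratios just established,
\[
 \frac{y_1}{x_1}\le\frac{y_1+t}{x_1}<\frac{y_2-t}{x_2}\le\frac{y_2}{x_2}.
\]
Thus the two columns of $B(u)$ are nonnegative combinations of the two linearly
independent columns of $B(u+1)$. Both pairs have the same sum, so the coefficients
form a stochastic matrix. This proves C3.

\medskip\noindent\textbf{Step 5. Solving Bellman's equation.}
All $O(\cdot)$ bounds below are uniform in $\pi$ as $\eta\to0$. Put
$\lambda=(I-\rho P)^{-1}\nu$ and
\[
 F(x)=\eta^{-2}(D'x)^++\eta^{-1}W(x)+\eta^{-1}\lambda'x .
\]
There is a bounded open convex neighborhood $\mathcal O$ of $\Qset$ in the positive
orthant, independent of $\eta$, on which $(D'x)^+=W(x)=0$. For small $\eta$ it
contains $n_u\circ q=q+O(\eta)$. For any function $f$,
\begin{equation}\label{eq:split}
 \rho E_uf(\pi)=\rho f(n_u\circ q)+\eta\sum_{b\in\Bset_u}f(b\circ q).
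\end{equation}
Apply this to the first two terms of $F$. For the third term, note that $E_u$ maps
the function $\lambda'x$ to $(P\lambda)'\pi$, and that $\nu+\rho P\lambda=\lambda$.
Using \eqref{eq:betvalue} and \eqref{eq:aux}, we obtain
\begin{equation}\label{eq:QF}
 r_u'\pi+\rho E_uF(\pi)
 =\eta^{-1}\big(\Phi(\pi)+\lambda'\pi\big)+R_u(\pi)
 +r_{\min(u,U)}'\pi+\Gamma_u(\pi),
\end{equation}
where
\[
 R_u=0\ \ (u\le U),\qquad R_{U+1}=\eta^{-1}d'\pi,\qquad
 R_{U+2}=\eta^{-1}d'\pi+\eta^{-2}D'\pi .
\]
By \eqref{eq:nested}, $\max_uR_u=\eta^{-1}(d'\pi)^++\eta^{-2}(D'\pi)^+$. The last
two terms of \eqref{eq:QF} are bounded and do not depend on $\eta$. Hence the maximum
of \eqref{eq:QF} over $u$ is $F(\pi)+O(1)$. The Bellman operator is a
$\rho$-contraction, so $V-F=O(1)$.

On $\mathcal O$ the function $F$ is linear. Thus $V-F$ is convex there, and bounded
uniformly in $\eta$. It is therefore Lipschitz on a fixed compact neighborhood of
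$\Qset$ in $\mathcal O$, with a constant independent of $\eta$. Now \eqref{eq:split}
gives
\[
 \rho E_u(V-F)(\pi)=\rho\,(V-F)(q)+O(\eta).
\]
Adding this to \eqref{eq:QF}, we find a function $Z_\eta$, independent of $u$, such
that
\begin{equation}\label{eq:final}
 Q(\pi,u)=Z_\eta(\pi)+R_u(\pi)+r_{\min(u,U)}'\pi+\Gamma_u(\pi)+O(\eta).
\end{equation}
So $\Delta_u=\Gamma_{u+1}-\Gamma_u+O(\eta)$ for $u<U$. By \eqref{eq:Gamma}, this
proves \eqref{eq:approx} for small $\eta$.

In the Blackwell case action $U+1$ is a copy of action $U$, and we delete it.
Finally, suppose $\pi(X-1)\ge\epsilon$. Then $D'\pi\le1-M\epsilon\le-1$, and outside
the Blackwell case $d'\pi\le-1$ as well. Since $p\le p_X\one$, equations
\eqref{eq:aux} and \eqref{eq:final} show that the completion is $\epsilon$-dormant
for small $\eta$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:value} and \ref{thm:main}}

\emph{Theorem \ref{thm:value}.} If $X=2$, take $J=0$. Then $g_u/q_X$ is a
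nonnegative continuous function of $w_0z$ on a subinterval of $[a,A]$. Extend it by
constants and apply Theorem~\ref{thm:build} with $C_u=0$.

If $X\ge3$, the Weierstrass theorem gives polynomials in $z$ within $\epsilon/2$ of
the functions $g_u/q_X$. By Lemma~\ref{lem:ridge}, they can all be written as
$\sum_jG_{uj}(w_j'z)$ with one chain. Add a nonnegative constant to each $G_{uj}$ to
make it nonnegative on $[a,A]$, and let $C_u$ be the sum over $j$ of these constants.
Apply Theorem~\ref{thm:build} with $\epsilon/2$. \hfill$\square$

\medskip
For Theorem~\ref{thm:main}, choose continuous functions $\chi_u:\Pi(X)\to[0,1]$ that
equal 1 on $K_u$ and 0 on every other $K_v$. We always take $\epsilon$ below the
minimum of $\pi(X-1)$ on $\bigcup_uK_u$. Then no auxiliary action is optimal or
myopic on these sets.

\medskip\noindent\emph{Statement 1 (Three or more states).}
Apply Theorem~\ref{thm:value} with
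\[
 g_u=(r_u-r_{u+1})'\pi+\chi_{u+1}-\chi_u
\]
and $\epsilon<1/U$. For $\pi\in K_u$ and every other $v\le U$, summing
\eqref{eq:Delta} gives $Q(\pi,u)-Q(\pi,v)\ge1-U\epsilon>0$.

\medskip\noindent\emph{Statement 2 (Two states).}
For $X=2$, C3 is Blackwell dominance. So \eqref{eq:classical} gives
$Q(\pi,u)-Q(\pi,v)\le(r_u-r_v)'\pi$ for $v>u$, and \eqref{eq:above} is necessary.

Conversely, assume \eqref{eq:above}. Take $g_u=L\chi_{u+1}$ with
$L>2\max_{v\le U}\|r_v\|_\infty$. On $K_u$, the quantity
$r_v'\pi+\sum_{k<v}g_k(\pi)$ equals $r_v'\pi+L1_{\{v\ge u\}}$ up to a term that does
not depend on $v$. Its unique maximizer over $v\le U$ is $u$, and the margin is
uniform by compactness. Apply Theorem~\ref{thm:value} with $U\epsilon$ below this
margin.

\medskip\noindent\emph{Statement 3 (Blackwell dominance).}
Choose functions $f_u$ within $1/4$ of $\chi_u$ such that $f_u/q_X$ is a polynomial
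in $z$. By Lemma~\ref{lem:ridge}, $f_{u+1}-f_u=q_X\sum_j\tilde G_{uj}(w_j'z)$ for
some chain and polynomials $\tilde G_{uj}$. For small $t>0$, the functions
\[
 G_{uj}(\zeta)=\frac{\alpha_u}{J+1}+t\,\tilde G_{uj}(\zeta)
 +1_{\{j=0\}}\frac{\alpha_u\,\zeta}{\theta_0-p_{X-1}}
\]
are nonnegative on $[a,A]$. Since $q_X(1+\one'z)=1$, formula \eqref{eq:form} with
$C_u=0$ gives $g_u=\alpha_u+t(f_{u+1}-f_u)$. Apply Theorem~\ref{thm:build} with
$\epsilon<t/(2U)$. For $\pi\in K_u$ and every other $v\le U$,
\[
 Q(\pi,u)-Q(\pi,v)\ge t\big(f_u(\pi)-f_v(\pi)\big)-U\epsilon
 \ge t/2-U\epsilon>0 . \tag*{$\square$}
\]

\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:look}}

\emph{Theorem \ref{thm:rate}, Statement 1.}
As $\pi$ moves from $e_2$ to $e_1$, the scalar $z=q_1/q_2$ increases strictly from
some $z_0>0$ to some $z_1$. Put $z_*=(z_0+z_1)/2$. Fix $0<\omega\le\min(1/2,z_1)$ so
small that $z\le z_*$ on
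\[
 \mathcal N=\{\pi:\pi(1)\le2\omega\pi(2)\}.
\]
These constants depend only on $P$. Define
\[
 h=\frac{z_1-z_*}{2n},\quad \ell_k=z_*+kh,\quad m=\frac\omega{4nz_1},\quad
 v(\ell)=m\begin{bmatrix}1\\ \ell/\omega\end{bmatrix},\quad
 \xi=\frac{\rho\,mhp_1}2 .
\]
Then $\xi=c_0n^{-2}$ with $c_0=c_0(P,\rho)>0$, and $\xi\le\omega/32$.

For $k=1,\dots,n$, give sensors 2 and 3 the columns $v(\ell_{2k-2})$ and
$v(\ell_{2k})$, and give sensor 1 their sum. The row sums so far are at most $1/2$.
Complete each sensor with multiples of $e_1$ and $e_2$, placed first and last. The
sensors are TP2 and Blackwell ordered. The rewards
\[
 r_1=0,\qquad r_2=-\xi\one,\qquad r_3=[-1,\omega]'
\]
lie in $[-1,1]$ and satisfy C4.

The vector $v(\ell_k)\circ q$ has first-to-second entry ratio
$\omega z/\ell_k\le2\omega$. So it always normalizes to a belief in $\mathcal N$.
Also $r_3'(v(\ell_k)\circ q)=mq_2(\ell_k-z)$, which is nonnegative when
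$\pi\in\mathcal N$.

We claim that $V_j(\pi)-(r_3'\pi)^+$ is linear on $\mathcal N$ for all $j\ge1$. It is
zero for $j=1$. If the claim holds for $j$, the preceding paragraph shows that
$E_uV_j$ is linear on $\mathcal N$ and independent of $u$ there. This gives the claim
for $j+1$. It then holds for $V$ by passing to the limit. Consequently, for every
$\pi$,
\[
 Q(\pi,2)-Q(\pi,1)=-\xi+\rho\,mq_2\sum_{k=1}^n\big(h-|z-\ell_{2k-1}|\big)^+ .
\]
At $z=\ell_k$ this equals $-\xi$ for even $k$, and is at least $\xi$ for odd $k$.

These $2n+1$ beliefs have $z\ge z_*$. So they satisfy $\pi(1)\ge2\omega\pi(2)$, and
hence $\pi(1)\ge\omega$. At each of them,
\[
 Q(\pi,3)-Q(\pi,2)=r_3'\pi+\xi\le-\omega/2+\xi\le-\xi .
\]
Thus the optimal action alternates between 1 and 2 along these beliefs, and any other
action loses at least $\xi$. An $n$-interval policy $\mu$ errs at one of them. There
$V(\pi)-J_\mu(\pi)\ge V(\pi)-Q(\pi,\mu(\pi))\ge\xi$.

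\medskip\noindent\emph{Theorem \ref{thm:rate}, Statement 2.}
Regard $V$ as a function of $t=\pi(2)$. It is a supremum of linear functions whose
slopes have absolute value at most $2/(1-\rho)$. Let $\dot V$ be its right
derivative. Then $t+(1-\rho)\dot V(t)/4$ increases by at most 2 on $(0,1)$. Cut
$[0,1]$ into at most $n$ intervals on whose interiors this function increases by at
most $2/n$. Suppose one of them has length $l$, and $\dot V$ increases by $s$ in its
interior. Then $l+(1-\rho)s/4\le2/n$, so $ls\le4/((1-\rho)n^2)$.

On this interval use an action $u$ that is optimal at the midpoint. A supporting line
of the convex function $Q(\cdot,u)$ at the midpoint also supports $V$. Hence
$V-Q(\cdot,u)\le ls/2\le2/((1-\rho)n^2)$ on the interval. Summing these one-step
losses with discounting gives the bound. \hfill$\square$

\medskip\noindent\emph{Theorem \ref{thm:look}.}
Let all entries of $P$ equal $1/2$. Put $r_1=0$, $r_2=[-1,1]'$ and $x=r_2'\pi$. A
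discrete probability law $\nu_u$ on $[-1,1]$ with mean zero defines the TP2 sensor
\[
 B_{1y}(u)=(1-y)\nu_u(y),\qquad B_{2y}(u)=(1+y)\nu_u(y).
\]
Under this sensor the next value of $x$ has law $\nu_u$, whatever the current belief.
So $Q_k(\pi,2)-Q_k(\pi,1)=x+m_k$, where
\begin{equation}\label{eq:rec}
 m_1=0,\qquad m_{k+1}=\rho H(m_k),\qquad
 H(m)=\int(y+m)^+\,d(\nu_2-\nu_1)(y).
\end{equation}

We choose the sequence $m_k$ first and then fit the sensors to it. Put
$m_*=\rho/200$, $\tau_1=1$ and $\tau_{k+1}=\rho\,2^{-k}\tau_k/100$. Let
\[
 m_k=\begin{cases}m_*(1-\tau_k),&k\in S\cup\{1\},\\
 m_*(1+\tau_k),&\text{otherwise.}\end{cases}
\]
Set $H(m_k)=m_{k+1}/\rho$, $H(m_*)=m_*/\rho$, and $H=0$ outside $(-1/2,1/2)$.
Interpolate linearly between adjacent nodes. Then $H$ is continuous and
$0\le H\le0.01$.

The two pieces that end at $\pm1/2$ have absolute slope below $0.03$. Consider any
other piece, and let $m_k$ be its endpoint farther from $m_*$. The piece has length
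at least $m_*\tau_k/2$, and $H$ changes on it by at most $2m_*\tau_{k+1}/\rho$. Its
absolute slope is therefore at most $0.04\cdot2^{-k}$. So the absolute slopes sum to
at most $0.1$. The distributional second derivative of $H$ is thus a discrete signed
measure with total variation at most $0.2$. Its mass and first moment vanish, because
$H$ has compact support.

Reflect the positive and negative parts of this measure about the origin. Add the same
atoms at $\pm1$ to both parts, so that they become probability laws $\nu_2$ and
$\nu_1$ with mean zero. Then \eqref{eq:rec} holds. Since $H\ge0$, the law $\nu_2$
dominates $\nu_1$ in the convex order. Convex dominance of the posterior laws under a
positive prior is equivalent to Blackwell dominance \cite{Bla53}, so
$B(2)\ge_BB(1)$.

Finally, $m_k\to m_*$, so $Q(\pi,2)-Q(\pi,1)=x+m_*$. Hence $\mu_k\le\mu^*$ everywhere
if and only if $m_k\le m_*$, that is, if and only if $k\in S\cup\{1\}$.
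\hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{Alb79} S.~C. Albright. Structural results for partially observable Markov
decision processes. \emph{Oper. Res.}, 27:1041--1053, 1979.
\bibitem{Bla53} D.~Blackwell. Equivalent comparisons of experiments.
\emph{Ann. Math. Statist.}, 24:265--272, 1953.
\bibitem{BM86} M.~Boldrin and L.~Montrucchio. On the indeterminacy of capital
accumulation paths. \emph{J. Econom. Theory}, 40:26--39, 1986.
\bibitem{Jew07} I.~Jewitt. Information order in decision and agency problems.
Working paper, Nuffield College, 2007.
\bibitem{Kee85} R.~Keener. Further contributions to the ``two-armed bandit''
problem. \emph{Ann. Statist.}, 13:418--422, 1985.
\bibitem{Kri18} V.~Krishnamurthy. New sufficient conditions for lower bounding the
optimal policy of a POMDP using Lehmann precision. arXiv:1806.08733, 2018.
\bibitem{Kri19} V.~Krishnamurthy. Convex stochastic dominance in Bayesian
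localization, filtering and controlled sensing POMDPs. arXiv:1904.00287, 2019.
\bibitem{Leh88} E.~L. Lehmann. Comparing location experiments.
\emph{Ann. Statist.}, 16:521--533, 1988.
\bibitem{Li26} Y.~Li. A proof of Ross's conjecture for two-site moving-target
search. arXiv:2608.09368, 2026.
\bibitem{LP93} V.~Ya. Lin and A.~Pinkus. Fundamentality of ridge functions.
\emph{J. Approx. Theory}, 75:295--311, 1993.
\bibitem{LWZ21} K.~Liu, R.~Weber, and C.~Zhang. Low-complexity algorithm for
restless bandits with imperfect observations. arXiv:2108.03812, 2021.
\bibitem{Lov87} W.~S. Lovejoy. Some monotonicity results for partially observed
Markov decision processes. \emph{Oper. Res.}, 35:736--743, 1987.
\bibitem{QS09} J.~K.-H. Quah and B.~Strulovici. Comparative statics,
informativeness, and the interval dominance order. \emph{Econometrica},
77:1949--1992, 2009.
\bibitem{Rie91} U.~Rieder. Structural results for partially observed control
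models. \emph{Z. Oper. Res.}, 35:473--490, 1991.
\bibitem{Ros71} S.~M. Ross. Quality control under Markovian deterioration.
\emph{Management Sci.}, 17:587--596, 1971.
\bibitem{Rot92} G.~Rote. The convergence rate of the sandwich algorithm for
approximating convex functions. \emph{Computing}, 48:337--361, 1992.
\bibitem{RS70} M.~Rothschild and J.~E. Stiglitz. Increasing risk: I. A definition.
\emph{J. Econom. Theory}, 2:225--243, 1970.
\bibitem{WH80} C.~C. White and D.~P. Harrington. Application of Jensen's inequality
to adaptive suboptimal design. \emph{J. Optim. Theory Appl.}, 32:89--99, 1980.
\end{thebibliography}

\end{document}
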